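# Boosting for Censored Outcomes: Weak Classifiers Suffice for Learning Risk Scores When Survival Curves Do Not Cross

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting turns classifiers that are slightly better than guessing into accurate ones. We ask whether this remains possible for event times when censoring depends on the covariates in an unknown way. We consider $m$ follow-up periods, with censoring independent of the event time given baseline covariates. Suppose that the survival curves do not cross, that their level sets satisfy the weak learning condition of AdaBoost with edge $\gamma$, and that a base learner can approximately minimize weighted classification error. We give an algorithm that learns the curves to follow-up-weighted squared error $\varepsilon$, with sample size, running time and number of base learner calls polynomial in $m$, $1/\gamma$ and $1/\varepsilon$. The curves yield a risk score of nearly optimal concordance. No censoring model or positivity condition is needed, but the polynomial has a large degree. Two negative results complement this theorem. If curves may cross, every black-box booster needs a base learner that detects correlations exponentially small in $m$, even with constant edge and little dropout. If they do not cross and the edge is of order $m^{-2}$, every base classifier can still have exponentially small covariance with event status in every risk set.

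**Keywords:** boosting, survival analysis, covariate-dependent censoring, weak learning, concordance index, multicalibration

## 1. Introduction

Many cohort studies aim to order subjects by their risk of an event, using markers measured at enrollment. Some subjects leave before the event is seen, and the chance of leaving may depend on the same markers. Wang, Chen and Zeng (2016) addressed this problem with the support vector hazards machine (SVHM), which separates events from non-events within risk sets and needs no censoring model. They suggested that other binary learners, including AdaBoost, could be used in the same way. This raises a basic question. If each risk group can be recognized by weak classifiers, can risk be learned efficiently, however censoring depends on the covariates?

Without censoring, the answer is well understood. Weak learnability implies strong learnability (Schapire, 1990), and the weak learning condition says that the target is a weighted majority vote with a positive margin (Freund and Schapire, 1996). Boosting by branching programs extends the theory to noisy labels and conditional probabilities (Mansour and McAllester, 2002; Kalai, 2004; Kalai and Servedio, 2005), as does multicalibration (Hébert-Johnson et al., 2018; Globus-Harris et al., 2023). These methods do not require the regression function to be a linear combination of base classifiers.

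For censored outcomes, one group of boosting methods uses estimated censoring probabilities (Hothorn et al., 2006; Mayr and Schmid, 2014; Alberge et al., 2024). Another works with hazards (Ridgeway, 1999; Craig et al., 2021). In particular, Lee et al. (2021) prove consistency when the log-hazard lies in the span of the base learners. Cui et al. (2022) show that censoring can bias the splitting rules of survival trees. For ranking, Nowak-Vila et al. (2023) give consistency and excess risk results for the concordance index. Khan and Tamer (2007) allow covariate-dependent censoring in a linear transformation model, but maximize a discontinuous criterion. To our knowledge, no earlier result derives polynomial-time learning under unrestricted covariate-dependent censoring from weak learnability of the risk groups.

In this work, we prove such a result for discrete follow-up times and non-crossing survival curves. Non-crossing means exactly that one risk score orders the subjects at every horizon. We also show that this assumption cannot be dropped for black-box boosting, although it is unnecessary without censoring. Finally, we show that classification within risk sets can find almost no signal in problems that our algorithm solves. The algorithm uses the dropouts as well as the events, but it never needs to estimate the censoring distribution correctly.

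## 2. Learning Risk Scores by Boosting

We first state the assumptions, then describe the algorithm and relate it to risk set methods.

### 2.1 Notation and the Weak Learning Framework

Let $X$ be the baseline covariates, $T\in\{1,\dots,m,\infty\}$ the period of the event, and $C\in\{0,\dots,m\}$ the number of periods of follow-up. Throughout, $T$ and $C$ are independent given $X$. Write
$$S_t(x)=\Pr(T>t\mid X=x),\qquad G_t(x)=\Pr(C\ge t\mid X=x).$$
We observe independent copies of $(X,O)$, where $O=(T,1)$ if $T\le C$ and $O=(C,0)$ otherwise. Thus $O$ has $2m+1$ possible values. Its conditional law is $P(x)=\mathcal L(S(x),G(x))$, where
$$\mathcal L(S,G)(t,1)=(S_{t-1}-S_t)G_t,\qquad \mathcal L(S,G)(c,0)=(G_c-G_{c+1})S_c.$$
Every probability vector on these outcomes equals $\mathcal L(S,G)$ for some $(S,G)$, given by the product-limit formulas. No assumption is made on $G$.

Let $\mathcal B$ be a class of base classifiers with values in $[-1,1]$. It is closed under negation and contains the constant 1. Let $\mathrm{co}(\mathcal B)$ be its convex hull. We use two conditions.

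**(N)** For all $x,x'$, either $S_t(x)\ge S_t(x')$ for every $t$, or $S_t(x)\le S_t(x')$ for every $t$.

**(M)** For every $t$ and $u$, some $F\in\mathrm{co}(\mathcal B)$ satisfies $F\ge\gamma$ on $\{x:S_t(x)>u\}$ and $F\le-\gamma$ elsewhere.

Condition (M) is the margin form of AdaBoost's weak learning condition, applied to each level set. Different level sets may use unrelated votes. Our positive result needs only the following softer condition.

**(W)** For every survival curve $s$ that crosses none of the $S(x)$, some $F\in\mathrm{co}(\mathcal B)$ satisfies
$$F(x)\{S_t(x)-s_t\}\ge\gamma\{S_t(x)-s_t\}^2\quad\text{for all }x,t.$$

Conditions (N) and (M) imply (W). Indeed, the sets $\{x:S_t(x)>s_t\}$ are nested by (N). We have $S(x)\ge s$ on the largest of them and $S(x)\le s$ outside it, so the vote for that set works.

A *base learner* receives examples $(X,V)$ with $V\in[-1,1]$ and a tolerance $\eta$. If some $b\in\mathcal B$ has $E[Vb(X)]\ge\eta$, it returns, with any requested confidence, a function $h$ with values in $[-1,1]$ and $E[Vh(X)]\ge\eta/2$. This is binary classification with label $\mathrm{sign}(V)$ and weight $|V|$. Its sample size and time, and the time to evaluate $h$, are assumed polynomial in $1/\eta$ and the inverse failure probability. Exhaustive search over decision stumps is an example. A learner for noiseless labels would not be expected to suffice, since the case $m=1$ already includes learning parities with noise.

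### 2.2 Learning Algorithm

The algorithm maintains a fitted outcome law $\hat P(x)=\mathcal L(\hat S(x),\hat G(x))$. In each round it lists polynomially many regions $R$ of the covariate space. For every region and pair of outcomes $o',o$, it calls the base learner with
$$V=I(X\in R)\,\hat P_{o'}(X)\{I(O=o)-\hat P_o(X)\}.\tag{1}$$
It updates $\hat P$ if a correlated classifier is found, and stops otherwise. This outer loop is the usual multicalibration loop, with weights linear in the prediction as in Gopalan et al. (2022). Our contribution is the choice of regions and the proof that stopping forces the fitted curves to be accurate. Conditioning on the whole vector $\hat P(x)$ could require exponentially many regions.

To explain the choice, fix a reference curve $s$ and a horizon $\tau$. Following Efron (1967), impute survival beyond $\tau$ by 0 if an event is observed by $\tau$, by $s_\tau/s_c$ if $O=(c,0)$ with $c<\tau$, and by 1 otherwise. Here $0/0=0$. Let $\phi_{s,\tau}(O)$ be this value minus $s_\tau$. Summing over outcomes gives
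$$\langle\mathcal L(S,G),\phi_{s,\tau}\rangle=G_\tau(S_\tau-s_\tau)+\sum_{c<\tau}(G_c-G_{c+1})\frac{s_\tau}{s_c}(S_c-s_c).\tag{2}$$
If $s$ does not cross $S$, all terms have the same sign, and censoring cannot reverse it.

Now suppose that on some region the fitted means $\rho_\pm=\langle\hat P,\phi_{s,\tau_\pm}\rangle$ at two horizons satisfy $\rho_+>0>\rho_-$. The determinant
$$\rho_+\phi_{s,\tau_-}-\rho_-\phi_{s,\tau_+}\tag{3}$$
has positive coefficients, so it keeps the sign property. It also has mean zero under $\hat P$. On that region it is therefore a linear combination of the labels (1), whatever $s$ is. The base learner can thus detect that fitted curves cross a true curve without knowing that curve. We prove that suitable regions can be described using only two sampled subjects each. Appendix A gives the details.

### 2.3 Connection with SVHM and the Cox Partial Likelihood

Let $Y_t=I(T\wedge C\ge t)$, $dN_t=I(T=t\le C)$ and $\bar h_t=E[dN_t]/E[Y_t]$. At the population level, the class balancing of SVHM gives weight $1-\bar h_t$ to events and $\bar h_t$ to non-events in the risk set. The weighted error of a $\pm1$ classifier $b$ is then a constant minus $U_t(b)/2$, where
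$$U_t(b)=E[b(X)(dN_t-Y_t\bar h_t)].\tag{4}$$
The sum of (4) over $t$ is the population log-rank score, which is also the Cox score at zero with Breslow's treatment of ties. Risk set classification, Cox gradient boosting and log-rank splitting all start from these quantities. The labels (1) also use the association between classifiers and dropout.

## 3. Theoretical Properties

We first give the positive results and then the two obstructions. All proofs are in Appendix B.

### 3.1 Learning Survival Curves and Optimal Risk Scores

**Theorem 3.1** *Let $\gamma,\varepsilon,\delta\in(0,1/2]$. Assume (N), (W) and access to a base learner. The algorithm in Appendix A has sample size, number of arithmetic operations and number of base learner calls polynomial in $m,1/\gamma,1/\varepsilon,1/\delta$. With probability at least $1-\delta$, it returns survival curves $\check S(x)$ with*
$$\max_{t\le m}E\big[G_t(X)\{\check S_t(X)-S_t(X)\}^2\big]\le\varepsilon.\tag{5}$$
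*For an absolute constant $K$, the conclusion still holds if, for each $x$, the actual outcome law $P(x)$ is only within total variation distance $(\gamma\varepsilon)^K$ of $\mathcal L(S(x),G(x))$.*

The weight $G_t$ discounts subjects who are rarely followed to time $t$.

For two independent subjects, let $W_{12}=I(T_1<T_2,\ T_1\le C_1\wedge C_2)$. Define
$$H(g)=E\big[W_{12}\{I(g(X_1)>g(X_2))+\tfrac12I(g(X_1)=g(X_2))\}\big].$$
The concordance index of Harrell et al. (1982) is $H(g)/E[W_{12}]$. Fitted curves may be reliable over different lengths of time for different subjects, so we order them lexicographically after rounding. For $\omega\in(0,1]$ and one uniform variable $U$ on $[0,1)$, put
$$\hat g(x)=-\sum_{t=1}^m\big\lfloor\check S_t(x)/\omega+U\big\rfloor\,(\lceil1/\omega\rceil+1)^{-t}.$$

**Theorem 3.2** *Under (N), the score $g^*=-\sum_tS_t$ maximizes $H$ over all measurable scores. If (5) holds, then*
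$$E_U\{H(g^*)-H(\hat g)\}\le\omega+m\sqrt\varepsilon/\omega.$$

Taking $\omega=\alpha/2$ and $\varepsilon=\alpha^4/(16m^2)$ gives expected regret at most $\alpha$ in polynomial time.

**Remark 1.** If $G_m(x)\ge\kappa>0$ for all $x$, the unweighted error in (5) is at most $\varepsilon/\kappa$. Theorem 3.2 then also applies to concordance under complete follow-up, with $\varepsilon/\kappa$ in place of $\varepsilon$.

**Remark 2.** Theorem 3.1 covers continuous time on $[0,1]$ when the curves are $L$-Lipschitz in time. On a grid of $m$ periods, round observed event times up and censoring times down. The result differs from the discrete model's outcome only if the event falls in the incomplete period before censoring. This has probability at most $L/m$ for every $x$. It suffices to take $m=\lceil L(\gamma\varepsilon)^{-K}\rceil$ and to assume (N) and (W) on that grid.

### 3.2 Limits of Boosting under Censoring

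Without dropout, (M) alone suffices: apply Theorem 3.1 with one period to each binary outcome $I(T>t)$. With dropout it does not.

A *black-box booster* draws observations and has access to $\mathcal B$ only through calls to a base learner. Each call specifies a rule $V=v(X,O)$ and a tolerance $\eta$. The numbers of observations and calls may be bounded by any function of $m,\gamma,\varepsilon,\delta$ and $|\mathcal B|$, but may not grow with the size of the covariate space. Our algorithm is of this type.

**Theorem 3.3** *Let $m\ge2$ and $q\in(0,1]$. There are a distribution with $\Pr(C<m\mid X)\le q$ and a finite class of $\pm1$ classifiers satisfying (M) with $\gamma=q/200$, such that $\mathrm{Var}\,S_m(X)\ge1/64$ and*
$$\sum_o\big|\mathrm{Cov}\{b(X),I(O=o)\}\big|\le4^{-m}\quad\text{for all }b\in\mathcal B.\tag{6}$$
*Every black-box booster whose tolerances are at least $8\cdot4^{-m}$ has expected error at least $1/100$ in (5), for some distribution and base class with these values of $q,\gamma$ and some valid base learner.*

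The next result concerns problems that Theorem 3.1 does solve.

**Theorem 3.4** *Let $m\ge2$ and $q\in(0,1]$. There are a distribution with $\Pr(C<m\mid X)\le q$ and a finite class of $\pm1$ classifiers satisfying both (N) and (M), with $\gamma=\frac12\lceil204m/q\rceil^{-2}$, such that $\mathrm{Var}\,S_m(X)\ge10^{-4}$ and*
$$|U_t(b)|\le(4/5)^m\quad\text{for all }t\le m,\ b\in\mathcal B.$$

For fixed $q$, a booster that starts from a constant score and looks for a classifier with non-negligible risk set covariance finds none. Our algorithm learns the same curves in time polynomial in $m$.

## 4. Examples

### 4.1 Semiparametric Regression Models

Suppose $S_t(x)=\psi_t(g(x))$, where $g\in\mathrm{co}(\mathcal B)$ and the unknown links $\psi_t$ are nondecreasing and $L$-Lipschitz with $L\ge1$. Then (N) holds, and so does (W) with $\gamma=1/(4L)$.

To check (W), let $D$ be the set of $x$ with $S(x)\ge s$ and $S(x)\ne s$. If $D$ or its complement is empty, use a constant vote. Otherwise let $c_1=\sup_{D^c}g\le c_2=\inf_Dg$. Continuity gives $\psi_t(c_1)\le s_t\le\psi_t(c_2)$. The vote $F=\{g-(c_1+c_2)/2\}/2$ then has the required sign, and $|S_t-s_t|\le4L|F|$.

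This covers proportional hazards and proportional odds models with a bounded linear predictor. It also covers accelerated failure time and transformation models with such a predictor and a bounded error density. The algorithm need not know which model holds. The uncensored binary case is the setting of Kalai (2004).

### 4.2 Staging Rules

Suppose that each of a nested family of risk groups is defined by meeting at least $r$ of $k$ threshold criteria. The criteria and $r$ may differ between groups. With stumps $b_1,\dots,b_k$, the vote $\{\sum_ib_i+k+1-2r\}/(2k)$ shows that (M) holds with $\gamma=1/(2k)$, however many groups there are.

Such rules go beyond additive indices of moderate size. Let the stage be $\max(x_1,x_2)$ on $\{1,\dots,J\}^2$, so that $\gamma=1/4$. Suppose $f_1(x_1)+f_2(x_2)$ orders the stages strictly, and normalize $f_1(1)=f_2(1)=0$. Both $f_1(i+1)$ and $f_2(i+1)$ must exceed $f_1(i)+f_2(i)$. The range of this score is therefore exponential in $J$ relative to its first gap.

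## 5. Concluding Remarks

When one risk score orders all the survival curves, weak learnability of the risk groups implies polynomial-time learnability under arbitrary conditionally independent censoring. When curves may cross, a small amount of dropout can destroy this implication for black-box methods.

The degree of our polynomial is very large, and the algorithm is not proposed for use as it stands. Theorem 3.3 is an oracle lower bound and does not exclude algorithms that exploit the structure of a particular base class. Practical exponents, and continuous time without a Lipschitz condition, are left open.

## Appendix A. The Boosting Algorithm

Let $K$ be a sufficiently large absolute constant. Set
$$\xi=\frac{\gamma\varepsilon}{50},\quad\iota=\frac{\xi^{201}}{20},\quad Z=\frac m{\gamma\varepsilon\delta},\quad n_0=2\lceil Z^K\rceil,\quad\eta=Z^{-2K}.$$
Let $\Gamma$ be the set of multiples of $\iota$ in $[0,2]$. Start with $\hat P(x)$ uniform.

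**Step 1.** Write $\hat P=\mathcal L(\hat S,\hat G)$ and $e(x)=\max\{t\le m:\hat G_t(x)\ge\xi\}$. Draw fresh covariate values $x_1,\dots,x_{n_0}$, called prototypes. Form two kinds of regions.

(a) *Cells.* The cell $Q_j$ consists of those $x$ for which $j$ is the first index with $e(x)=e(x_j)$ and $\max_{t\le e(x)}|\hat S_t(x)-\hat S_t(x_j)|\le2\xi$.

(b) *Crossing regions.* Take each pair $(x',x'')=(x_{2i-1},x_{2i})$, each $a,u_+,u_-\in\Gamma$, and each $\tau_+,\tau_-\in\{1,\dots,m\}$ at which both prototypes have positive $\hat G$. For $c\le\max(\tau_+,\tau_-)$, let $I_c$ be the shorter of the two intervals with center $\hat S_c(w)$ and radius $a\hat G_c(w)^{-200}$, for $w\in\{x',x''\}$. Put $\beta_c(x)=\max_{y\in I_c}|\hat S_c(x)-y|$. The region consists of all $x$ that satisfy, for both signs,
$$\pm\hat G_{\tau_\pm}(x)\{\hat S_{\tau_\pm}(x)-u_\pm\}-\sum_{c<\tau_\pm}\{\hat G_c(x)-\hat G_{c+1}(x)\}\beta_c(x)\ge\iota.\tag{A.1}$$

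**Step 2.** For every region $R$ and outcomes $o',o$, call the base learner with label (1) and tolerance $\eta$. Estimate $E[Vh(X)]$ for the returned $h$ to within $\eta/8$, using fresh observations.

**Step 3.** If some estimate is at least $3\eta/8$, choose one such call. Add $(\eta/4)I(x\in R)\hat P_{o'}(x)h(x)$ to coordinate $o$ of $\hat P(x)$, and project onto the probability simplex in Euclidean norm. Return to Step 1. Stop if there is no such estimate, or if the number of updates exceeds $32/\eta^2$.

**Output.** $\check S_t(x)=\hat S_t(x)I\{t\le e(x)\}$. At a new $x$, the fit is evaluated by replaying the updates.

## Appendix B. Proof of Theorems

**Proof (Theorem 3.1)**

Let $\zeta$ bound the total variation distance in the statement. For large $K$ we have $\zeta\le\gamma\iota^3/12$. The proof has five steps.

*First, we describe the fit at termination.* Assume that every call and estimate in Step 2 meets its guarantee. By Hoeffding's inequality and a union bound, this can be arranged with probability at least $1-\delta/2$ at polynomial cost.

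An accepted classifier has $E[Vh]\ge\eta/4$. Projection does not increase the distance to $P(x)$, so each update lowers $E\|P(X)-\hat P(X)\|_2^2$ by at least $\eta^2/16$. This quantity starts at no more than 2. The algorithm therefore stops because no classifier is accepted, and its total cost is polynomial.

At termination, $|E[Vb]|<\eta$ for all labels (1) and all $b\in\mathcal B$. Hence, for every listed region $R$, every $F\in\mathrm{co}(\mathcal B)$ and every matrix $A$ with entries in $[-2,2]$,
$$\Big|E\Big[I_RF\sum_{o',o}A_{o'o}\hat P_{o'}(P_o-\hat P_o)\Big]\Big|\le\eta':=2(2m+1)^2\eta.\tag{B.1}$$
Since $\sum_{o'}\hat P_{o'}=1$, this includes $|E[I_RF\langle P-\hat P,\phi\rangle]|\le\eta'$ whenever $|\phi|\le1$.

Let $s$ cross none of the true curves, and let $F$ be its vote from (W). Write $r=\langle P,\phi_{s,\tau}\rangle$ and $r^\circ=\langle\mathcal L(S,G),\phi_{s,\tau}\rangle$. The coefficients in (2) are nonnegative and sum to at most 1. By (W) and the Cauchy–Schwarz inequality, $Fr^\circ$ is at least both $\gamma G_\tau(S_\tau-s_\tau)^2$ and $\gamma(r^\circ)^2$. The range of $\phi_{s,\tau}$ has length at most 1, so $|r-r^\circ|\le\zeta$. Thus
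$$Fr\ge\gamma G_\tau(S_\tau-s_\tau)^2-\zeta,\qquad Fr\ge\gamma r^2-3\zeta.\tag{B.2}$$

*Second, for any fit $\hat P$, we cover the covariate space by polynomially many classes.* Add to the true curves the two curves that equal 0 and 1 for all $t\ge1$, and take the closure. By (N), this set is totally ordered. The map $s\mapsto\sum_{t=1}^ms_t$ is an $\ell_1$ isometry from it onto a closed subset of $[0,m]$. Linear interpolation across the gaps gives an increasing path $s^\theta$, $0\le\theta\le m$, with $\|s^\theta-s^{\theta'}\|_1=|\theta-\theta'|$. No $s^\theta$ crosses a true curve.

Put $\Lambda=1+\log(1/\iota)$. For each multiple $\theta$ of $\iota$ in $[0,m]$, define the following classes, with $s=s^\theta$.

- A *close class* is indexed by $e\in\{0,\dots,m\}$. It consists of the $x$ with $e(x)=e$ and $|\hat S_t(x)-s_t|\le\xi$ for all $t\le e$.
- A *crossing class* is indexed by $a\in\Gamma$ with $a\ge10\iota$, two times $\tau_\pm\ge1$, and two integers $j_\pm\in[0,\Lambda]$. Let $u_+$ be $s_{\tau_+}$ rounded up to $\Gamma$, and let $u_-$ be $s_{\tau_-}$ rounded down. The class consists of the $x$ for which, with both signs,

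$$\max_t\hat G_t^{200}|\hat S_t-s_t|\le a,\qquad\pm\hat G_{\tau_\pm}^{200}(\hat S_{\tau_\pm}-u_\pm)\ge\frac a2,\qquad 0\le j_\pm+200\log\hat G_{\tau_\pm}<1.\tag{B.3}$$

The total number $N$ of classes is polynomial in $m$ and $1/\iota$.

To see that the classes cover, fix $x$ and consider the continuous functions
$$M_\pm(\theta)=\max_{0\le t\le m}\pm\hat G_t^{200}(\hat S_t-s_t^\theta)\ge0.$$
We have $M_-(0)=0$ and $M_+(m)=0$, so they take a common value $a^*$ at some $\theta$. Round this $\theta$ down to a multiple of $\iota$, which moves the curve by at most $\iota$.

If $a^*\le10\iota$, then $\hat G_t^{200}|\hat S_t-s_t|\le11\iota\le\xi^{201}$ for all $t$, and $x$ lies in a close class.

Otherwise, let $\tau_\pm$ be the maximizing times before rounding, and choose $a\in\Gamma\cap[a^*+\iota,a^*+2\iota)$. The first condition in (B.3) holds. The left side of the second is at least $a^*-2\iota\ge a-4\iota\ge a/2$. Finally, $\hat G_{\tau_\pm}^{200}\ge a^*>\iota$, so suitable $j_\pm$ exist.

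*Third, we show that two prototypes capture a polynomial fraction of a crossing class.* Fix such a class. Suppose that $x',x''$ belong to it, and let $R$ be the region (A.1) built from them and the parameters of the class. By (B.3), $s_c\in I_c$. Hence $|\hat S_c(x)-s_c|\le\beta_c(x)$ for every $x$, whether or not it belongs to the class. Equation (2) gives
$$\pm\rho_\pm(x)\ge\iota\quad\text{on }R,\qquad\text{where }\rho_\pm=\langle\hat P,\phi_{s,\tau_\pm}\rangle.\tag{B.4}$$

It remains to show that $R$ can be made large. For either sign, write $\tau=\tau_\pm$, $j=j_\pm$ and $y_0=\exp(-j/200)$. For a member $x$ of the class and $c\le\tau$, put
$$\ell_c(x)=200\log\{\hat G_c(x)/y_0\}\in[0,\Lambda].$$
This is nonincreasing in $c$. Let $k=\lfloor\log_4\Lambda\rfloor+1$. The *signature* of $x$ is the vector of the $2k$ counts
$$\#\{c\le\tau:\ell_c(x)\ge4^i\},\qquad 0\le i<k,$$
taken over both signs. Say that $(x',x'')$ *dominates* a member $x$ if each coordinate of the signature of $x$ is at most the larger of the corresponding coordinates for $x'$ and $x''$.

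We claim that a dominated $x$ lies in $R$. If $4^i\le\ell_c(x)<4^{i+1}$, one of the prototypes has $\ell_c\ge4^i$. Including the case $\ell_c(x)<1$, we obtain
$$\max\{\ell_c(x'),\ell_c(x'')\}\ge\{\ell_c(x)-1\}/4.$$
Since $\beta_c(x)\le|\hat S_c(x)-s_c|+|I_c|$, it follows that
$$\beta_c(x)\le ay_0^{-200}\big[\exp\{-\ell_c(x)\}+2\exp\{(1-\ell_c(x))/4\}\big]\le4ay_0^{-200}\{\hat G_c(x)/y_0\}^{-50}.$$
The sum in (A.1) is therefore at most
$$4ay_0^{-200}\int_{y_0}^\infty(y/y_0)^{-50}\,dy=\tfrac4{49}\,ay_0^{-199}.$$
By (B.3), the first term in (A.1) is at least $(a/2)\hat G_\tau^{-199}\ge0.183\,ay_0^{-199}$. The difference is at least $a/10\ge\iota$, which proves the claim.

The theorem of Erdős and Szekeres (1935) states that any $n^2+1$ real numbers contain a weakly monotone subsequence of length $n+1$. Apply it once to each of the $2k$ coordinates. Any sequence of
$$M=2^{4^k}+1\le2^{4\Lambda}+1$$
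signatures then contains three that are monotone in every coordinate. The outer two dominate the middle one. Note that $M$ is polynomial in $1/\iota$.

By a union bound over triples, two independent draws from the class dominate a third with probability at least $M^{-3}$. Consequently, with probability at least $1/(2M^3)$, a pair drawn from the class dominates at least a fraction $1/(2M^3)$ of it. Call such a pair *useful*.

Set $\mu=\varepsilon/(4N)$. Except with probability $N\exp\{-n_0\mu^2/(4M^3)\}$, the prototypes of a given round include a useful pair for every crossing class of mass at least $\mu$, and a member of every close class of mass at least $\mu$. The numbers $N,M,1/\mu,1/\iota$ are bounded by powers of $Z$ that do not depend on $K$. For large $K$, this property therefore holds in all rounds with probability at least $1-\delta/2$. Assume that it does.

*Fourth, we show that every crossing class has mass below $\mu$ at termination.* Otherwise some listed region $R$ satisfies (B.4) and $\Pr(R)\ge\mu/(2M^3)$. Let $\phi_\pm=\phi_{s,\tau_\pm}$ and $r_\pm=\langle P,\phi_\pm\rangle$. Apply (B.1) with the vote $F$ for $s$ and
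$$A_{o'o}=\phi_+(o')\phi_-(o)-\phi_-(o')\phi_+(o).$$
The sum in (B.1) equals $\rho_+r_--\rho_-r_+$, the conditional mean of (3). By (B.2) and (B.4),
$$\eta'\ge E[I_R(\rho_+Fr_-+|\rho_-|Fr_+)]\ge\gamma\iota E[I_Rr_+^2]-6\zeta\Pr(R).$$
With the constant vote, (B.1) gives $E[I_Rr_+]\ge\iota\Pr(R)-\eta'$. Since $r_+^2\ge2\iota r_+-\iota^2$, we have $E[I_Rr_+^2]\ge\iota^2\Pr(R)-2\iota\eta'$. Combining these bounds yields
$$\Pr(R)\le6\eta'/(\gamma\iota^3).$$
For large $K$ this is less than $\mu/(2M^3)$, a contradiction.

*Fifth, we bound the error.* Call a cell *anchored* if it meets a close class. Every member of a close class that contains a prototype lies in an anchored cell. The anchored cells therefore cover all but mass $N\mu=\varepsilon/4$.

Let $Q$ be anchored, with common value $e$ of $e(x)$, and let $s$ be the curve of a close class that it meets. Then $|\hat S_t-s_t|\le5\xi$ on $Q$ for $t\le e$. Since $\hat G_{e+1}<\xi$, equation (2) gives $|\langle\hat P,\phi_{s,\tau}\rangle|\le6\xi$ on $Q$. By (B.1) and (B.2),
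$$\gamma E[I_QG_\tau(S_\tau-s_\tau)^2]\le7\xi\Pr(Q)+\eta'.$$
If $\tau\le e$, we also have $|\check S_\tau-s_\tau|\le5\xi$, so
$$E[I_QG_\tau(\check S_\tau-S_\tau)^2]\le\{15\xi\Pr(Q)+2\eta'\}/\gamma.\tag{B.5}$$
If $\tau>e$, then $\check S_\tau=0$ and the integrand is at most $G_\tau S_\tau$. This is the probability under $\mathcal L(S,G)$ of being observed to survive period $\tau$. Its fitted value $\hat G_\tau\hat S_\tau$ is below $\xi$. Hence (B.1) bounds the left side of (B.5) by $(\xi+\zeta)\Pr(Q)+\eta'$, and (B.5) holds again.

The cells are disjoint and number at most $n_0$. The total error at any $\tau$ is thus at most
$$15\xi/\gamma+2n_0\eta'/\gamma+\varepsilon/4\le\varepsilon$$
for large $K$. ∎

**Proof (Theorem 3.2)**

Condition on both subjects' covariates and censoring times, and let $c=C_1\wedge C_2$. The conditional mean of $W_{12}-W_{21}$ is
$$\Delta=E\,\mathrm{sign}\{T_2\wedge(c+1)-T_1\wedge(c+1)\}.$$
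Given $T_1$, this expectation is the sum of two values of the second subject's truncated survival function, minus one. Also, $\Delta=0$ when the two curves are equal. Hence $\Delta$ is zero or has the sign of $g^*(X_1)-g^*(X_2)$, and
$$|\Delta|\le2\max_{t\le c}|S_t(X_1)-S_t(X_2)|.$$
By symmetry,
$$H(g)=\tfrac12E[W_{12}]+\tfrac14E[\Delta\,\mathrm{sign}\{g(X_1)-g(X_2)\}].$$
Thus $g^*$ is optimal. The regret of $\hat g$ is at most half the expectation of $|\Delta|$ over the pairs that it fails to order correctly.

Call digit $t$ of a subject wrong if $\lfloor\check S_t/\omega+U\rfloor\ne\lfloor S_t/\omega+U\rfloor$. Over $U$, this has probability at most $|\check S_t-S_t|/\omega$. By (5) and the Cauchy–Schwarz inequality, a subject has a wrong digit at some $t\le C$ with probability at most $m\sqrt\varepsilon/\omega$.

Suppose neither subject has such a digit. If their digits differ at some $t\le c$, the first difference orders them correctly by (N). Otherwise their curves are within $\omega$ up to time $c$, and $|\Delta|\le2\omega$. The regret is therefore at most $\frac12(2\omega+2m\sqrt\varepsilon/\omega)$. ∎

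**A rounding device.** The next two proofs construct votes $F(z)\in[-1,1]$ on a finite set of types $z$. To obtain $\pm1$ classifiers, append to $z$ an irrelevant covariate $\upsilon$, uniform on $\{0,\dots,L-1\}$. For $0\le i<L$, let $b_i(z,\upsilon)=1$ if $(\upsilon+i)\bmod L<\lceil L(1+F(z))/2\rceil$, and $-1$ otherwise. The average of $b_i$ over $i$ and its average over $\upsilon$ are the same function of $z$, which is within $2/L$ of $F$. Take $\mathcal B$ to consist of these classifiers for all the votes, their negatives, and the constants $\pm1$. For large $L$, margins and covariances are preserved up to an arbitrarily small error.

**Proof (Theorem 3.3)**

Let $d_t=2^{t-m-2}$, $S_t^0=1-\sum_{i=1}^td_i>1/2$ and $h_t=d_t/S^0_{t-1}<1/3$. A type $z=(k,j,\sigma)$ has three independent components:

- $k\in\{1,\dots,m\}$, with $\Pr(k=t)=\pi_t$ proportional to $2^t$;
- $j$, uniform on $\{0,1\}$;
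- $\sigma$, equal to 0 with probability $1/2$ and to each of $\pm1$ with probability $1/4$.

Set $S_t(z)=S_t^0+\sigma d_tI(t=k)$, which is a survival curve. Let $C=k$ with probability $jq$, and $C=m$ otherwise. For any number $y$,
$$E[G_m(z)\{y-S_m(z)\}^2]\ge\pi_md_m^2E\sigma^2\ge1/64.\tag{B.6}$$
This also gives the variance bound.

Let $\mathbf e_t$ and $\mathbf c_t$ be the point masses at $(t,1)$ and $(t,0)$, and put $\mathbf e_{m+1}=\mathbf c_m$. Let $\nu_t$ be the outcome law under $S^0$ and complete follow-up, given $T>t$. When $k=t$, the outcome law of type $z$ is
$$P_z=\nu_0+\sigma d_t(\mathbf e_{t+1}-\mathbf e_t)+jq\{S_t^0(\mathbf c_t-\nu_t)+\sigma d_t(\mathbf c_t-\mathbf e_{t+1})\}.$$
Put $\mathbf n_t=\nu_{t-1}-\mathbf e_t$. Then $\mathbf n_t=(1-h_t)(\nu_t-\mathbf e_t)$ for $t\le m$, and $\mathbf n_{m+1}=0$.

Write $\Phi(f)=E[f(z)P_z]$ and $w_t=\pi_td_t/4$, so that $w_{t+1}=4w_t$. Define
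$$A_t=I(k=t)(2j-1)\{\sigma-d_t/(2S_t^0)\},\qquad B_t=I(k=t)(1-j)\sigma.$$
Averaging over $j$ and $\sigma$ gives
$$\Phi(A_t)=qw_t\mathbf n_{t+1},\qquad\Phi(B_t)=w_t\{\mathbf n_t/(1-h_t)-\mathbf n_{t+1}\}.$$
Now let
$$f_t=A_t+2B_t-\frac{8A_{t-1}}{q(1-h_t)}+\frac{(2-q)(1-h_{t+1})}4\Big(B_{t+1}+\frac{A_{t+1}}q\Big),$$
omitting the terms with index 0 or $m+1$. Substitution shows that $\Phi(f_t)=0$ for $t\ge2$. Also, $\Phi(f_1)=2w_1(\nu_1-\mathbf e_1)$ has total mass zero and $\ell_1$ norm at most $4^{-m}$. On $\{k=t\}$ we have $|f_t-\sigma|\le1/4$, and elsewhere $|f_t|\le15/q$.

Consider the votes
$$F_{t,\pm}=-\tfrac13I(k\ne t)-\tfrac23I(k=t,\sigma=0)\pm qf_t/90.$$
Each lies in $[-1,1]$, is at least $q/120$ on $\{k=t,\sigma=\pm1\}$, and is at most $-q/120$ elsewhere. Every nontrivial level set of $S_t$ is one of these sets or its complement. Since $P_z$ is affine in $\sigma$,
$$\Phi(F_{t,\pm})=-\tfrac13\Phi(1)\pm q\Phi(f_t)/90.$$
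The sum in (6) is thus at most $4^{-m}/90$ for each vote. The rounding device proves the first assertion.

For the second assertion, we hide the types by a random assignment, as in Robins and Ritov (1997). Let $X$ be uniform on $\{1,\dots,n^*\}$, and assign to each $x$ an independent copy of $(z,\upsilon)$. Every assignment satisfies (M) and the dropout bound. Answer a call with rule $v$ by the constant classifier $\mathrm{sign}(\bar v)$, where
$$\bar v=\frac1{n^*}\sum_x\langle\Phi(1),v(x,\cdot)\rangle.$$
The entire run then depends on the assignment only at the sampled values of $x$.

Condition on the run. The remaining assignments are independent. By Hoeffding's inequality and (6), with probability tending to one as $n^*\to\infty$, all calls and all $b\in\mathcal B$ satisfy
$$|E[v(X,O)b(X)]-\bar b\,\bar v|\le2\cdot4^{-m},$$
where $\bar b$ is the mean of $b$ over $(z,\upsilon)$. If some $b$ has correlation at least $\eta$, the returned constant therefore has correlation at least $\eta-4\cdot4^{-m}\ge\eta/2$. On the exceptional event, replace any invalid answer by a valid one.

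In the run with constant answers, the prediction at an unsampled $x$ is independent of its type. By (B.6), the error averaged over assignments is at least $1/64-o(1)$. For large $n^*$, some assignment has expected error at least $1/100$. ∎

**Proof (Theorem 3.4)**

Let $k=\lceil204m/q\rceil$. Each risk level has two coordinates $(u,v)$. There are $k$ middle levels, each of mass $\mu=6/(7k)$, with $v=1$ and $u$ equally spaced from $-1$ to 1. There are also top and bottom levels, each of mass $1/14$, with $v=-6$ and $u=\pm3$. Thus $Eu=Ev=E[uv]=0$. Put $D_0=0$, $\bar S_0=1$ and, for $t\ge1$,
$$a_t=\frac{(5/4)^{t-m}}{100},\quad D_t=a_t\Big\{u+\frac{(-1)^tv}4\Big\},\quad\bar S_t=\exp\Big(-5\sum_{i=1}^ta_i\Big),\quad S_t=\bar S_t(1+D_t).$$
Write $\delta_t=D_t-D_{t-1}$. For $t\ge2$,
$$\delta_t=a_t\{u/5+(-1)^t\,9v/20\}.$$
So $|\delta_t|\le3.3a_t$ for $t\ge2$, with $|\delta_t|\ge a_t/4$ on the middle levels. Also $|\delta_1|\le4.5a_1$ and $1+D_t\ge0.95$. These bounds show that $S_t$ is nonincreasing in $t$. For $t\ge1$ it is strictly increasing in the level's $u$, so (N) holds. Further, $\mathrm{Var}\,S_m=\bar S_m^2a_m^2(Eu^2+Ev^2/16)\ge10^{-4}$.

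Add an independent covariate $J$, uniform on $\{2,\dots,m\}$. Let $C=J$ with probability $q$, and $C=m$ otherwise. Then $G_t=1-qI(J<t)$, the pooled hazard is $\bar h_t=1-\bar S_t/\bar S_{t-1}$, and
$$U_t(F)=-\bar S_tE[FG_t\delta_t].$$
In particular, $|U_1(F)|\le4.5a_1<\frac12(4/5)^m$ whenever $|F|\le1$. By the rounding device, it suffices to find, for each cut between adjacent levels, a vote with margin $k^{-2}$ and $E[FG_t\delta_t]=0$ for all $t\ge2$.

For the cut below the top level, take
$$F=-\frac1{k^2}+\frac1{2k}I(u=3)-\frac12I(u=1)-\frac3{2k}I(u=-3).$$
It has the required margin, does not depend on $J$, and satisfies $E[Fu]=E[Fv]=0$. Reflecting $u$ and negating the vote handles the cut above the bottom level.

For a cut between middle levels $z^+>z^-$, let $\chi$ be 1 above the cut and $-1$ below it. Take
$$F=k^{-2}\chi+\tfrac12(I_{z^+}-I_{z^-})+\psi(J)I_{z^+}.$$
The required equations are $E[\psi(J)G_t]=\alpha_t$ for $2\le t\le m$, where
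$$\alpha_t=-E[G_t]\,\frac{k^{-2}E[\chi\delta_t]+\frac\mu2\{\delta_t(z^+)-\delta_t(z^-)\}}{\mu\,\delta_t(z^+)}.$$
Since $\delta_t(z^+)-\delta_t(z^-)=2a_t/\{5(k-1)\}$, the bounds above give $|\alpha_t|\le17/k$. The equations are solved by
$$\psi(t)=\frac{(m-1)(\alpha_t-\alpha_{t+1})}q\quad(2\le t<m),\qquad\psi(m)=(m-1)\Big\{\alpha_2-\frac{\alpha_2-\alpha_m}q\Big\}.$$
Then $|\psi|\le51m/(kq)\le1/4$. Hence $F$ lies in $[-1,1]$ and has margin at least $k^{-2}$. ∎
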